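\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Hess}{\mathcal{H}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\title{An Elementary Convergence Proof for the\\ Cubic-regularized Policy Newton Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the cubic-regularized policy Newton algorithm of Maniyar, Mondal, Prashanth and Bhatnagar for model-free reinforcement learning (RL). Their main theorem says that $O(\epsilon^{-3.5})$ trajectories suffice to reach an $\epsilon$-second-order stationary point in expectation. We give a short proof from first principles. The sampling error is controlled by expanding the trace of a fourth power, and the iterates by one scalar cubic inequality. The proof needs no matrix concentration theorem and no characterization of the global minimizers of the cubic model. It also gives better constants, and reduces the dimension factor in the Hessian batch size from $d^{2/3}(\log d)^{1/3}$ to $\sqrt d$. The batch size printed in the original preprint omits a division by the Lipschitz constant of the Hessian. We restore this factor and show that the statement is false without it.
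\end{abstract}

\section{Introduction}

In reinforcement learning (RL), one seeks a good policy for a Markov decision process (MDP) that is accessible only through simulation. Policy gradient methods do this by stochastic descent on the expected cost $J$ of a parameterized policy. Because $J$ is non-convex, a small gradient does not rule out a saddle point. It is therefore natural to ask for a second-order stationary point (SOSP), where the Hessian is also nearly positive semi-definite.

Maniyar et al.\ \cite{MMPB} showed that their cubic-regularized policy Newton (CR-PN) algorithm finds an $\epsilon$-SOSP in expectation from $O(\epsilon^{-3.5})$ trajectories. Their proof follows \cite{BG} and imports two results. One is the global optimality condition of Nesterov and Polyak \cite{NP} for the non-convex cubic model. The other is Tropp's bound \cite{T16} on the expected norm of a sum of random matrices, which they interpolate with a Rosenthal-type inequality. We prove the theorem without either result, and without using any lemma of \cite{MMPB}.

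The proof is simpler in three respects.\\[0.5ex]
\textit{(a) Counting replaces matrix concentration:} For a symmetric matrix $S$ we have $\norm S^4\le\tr S^4$. If $S$ is a sum of $b$ independent centered matrices, at most $3b^2$ terms of this trace have non-zero mean. This count is the entire analysis of the Hessian error.\\[0.5ex]
\textit{(b) Calculus replaces global optimality:} We use only that the step does not increase the cubic model and passes the usual first and second derivative tests.\\[0.5ex]
\textit{(c) One scalar inequality replaces the splitting of error terms:} We do not separate the errors from the step length by weighted Young inequalities. H\"older's inequality, applied at the random output index, shows that the normalized $L^3$ norm $x$ of the step satisfies $x^3/3\le 1/12+2x/5+x^2/8$. Hence $x\le 7/5$, and both stationarity bounds follow by substitution.

\paragraph{Related work.}
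Cubic regularization was analyzed in \cite{NP}, and stochastic versions with the rate $\epsilon^{-3.5}$ appear in \cite{TSJRJ,BG}. The most streamlined analysis in expectation that we know is that of \cite{CDJ}. It reduces convergence to a one-step inequality, but still relies on the Nesterov--Polyak condition for that inequality and on matrix concentration for the batch size. In \cite{CGT}, the authors analyze deterministic regularization methods through model decrease and local optimality conditions. Idea (b) is theirs, and our Lemma~\ref{lem:step} is their argument with sampling errors included. In \cite{ZXZ}, the authors avoid matrix concentration by taking fourth moments in the Frobenius norm. Under the operator norm assumptions made here, that approach gives a batch size proportional to $d$, too large to recover the theorem of \cite{MMPB}. The trace used in (a), which is the classical moment method of random matrix theory, removes this loss. In \cite{SZY}, a variance-reduced variant of CR-PN is studied, and the smoothness of $J$ is obtained by bounding its third derivative. We take the same route to smoothness, differentiating almost everywhere so that no extra regularity is needed. Our contribution is to combine these elementary devices into a proof that works with the original parameters.

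Sections~\ref{sec:framework} and~\ref{sec:algorithm} recall the setting and the algorithm. Section~\ref{sec:main} states the main theorem, compares it with the original, and adds a high-probability counterpart. Section~\ref{sec:proofs} contains the proofs, and Section~\ref{sec:conclusions} concludes. All comparisons are with the April 2023 arXiv version of \cite{MMPB}. We do not revisit its approximate-solver variant, whose guarantee is an application of \cite{TSJRJ}.

\section{Policy gradient framework}\label{sec:framework}

Fix an MDP with horizon $H$, single-stage cost $c$ and discount factor $\gamma\in(0,1]$, and a family of policies $\pi(a|s;\theta)$, $\theta\in\mathbb R^d$. For a trajectory $\tau=(s_0,a_0,\dots,a_{H-1},s_H)$, put\footnote{The weights are printed as $\gamma^{h-1}$ in \cite{MMPB}, and their sum is bounded there by $H$. That bound is also the only property of the weights that we use. To keep the printed weights when their sum exceeds $H$, replace $K$ by $K/\gamma$ in the constants.}
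\[
c_h=\gamma^h c(s_h,a_h),\qquad \mathcal G=\sum_{h=0}^{H-1}c_h,\qquad
\ell_h(\theta)=\sum_{i=0}^{h}\log\pi(a_i|s_i;\theta),\qquad \ell=\ell_{H-1}.
\]
The law of $\tau$ under $\theta$ is $e^{\ell(\theta)}d\mu$, where the measure $\mu$ collects the initial distribution and the transitions, and does not depend on $\theta$. Likewise, the prefix $(s_0,a_0,\dots,s_h,a_h)$ has law $e^{\ell_h(\theta)}d\mu_h$. The objective is $J(\theta)=\E_\theta[\mathcal G]$, and $J^*=\inf J$. Norms are Euclidean for vectors and operator norms for matrices.

The assumptions are those of \cite{MMPB}. Their constants are positive and uniform in $s$, $a$ and $\theta$.

\begin{assumption}[Bounded costs]\label{a1}
$|c(s,a)|\le K$.
\end{assumption}
\begin{assumption}[Parameterization regularity]\label{a2}
$\norm{\nabla\log\pi(a|s;\theta)}\le G$ and $\norm{\nabla^2\log\pi(a|s;\theta)}\le L_1$.
\end{assumption}
\begin{assumption}[Lipschitz Hessian]\label{a3}
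The map $\theta\mapsto\nabla^2\log\pi(a|s;\theta)$ is $L_2$-Lipschitz.
\end{assumption}

We also keep the derived constants of \cite{MMPB}, writing $L$ for their $L_\Hess$:
\[
G_g=GKH^2,\qquad G_\Hess=G^2KH^3+L_1KH^2,\qquad L=KH\,(H^3G^3+3H^2GL_1+HL_2).
\]
With $\Phi=\sum_h c_h\ell_h=\sum_i\big(\sum_{h\ge i}c_h\big)\log\pi(a_i|s_i;\theta)$, the likelihood ratio estimates \cite{W,Shen} are
\[
g(\theta;\tau)=\nabla\Phi,\qquad \Hess(\theta;\tau)=\nabla\Phi\,\nabla\ell^{\top}+\nabla^2\Phi .
\]
The following known facts are all that we need about the MDP.

\begin{proposition}\label{prop}
Under Assumptions \ref{a1}--\ref{a3}:
\begin{enumerate}
\item[(i)] $\norm{g(\theta;\tau)}\le G_g$ and $\norm{\Hess(\theta;\tau)}\le G_\Hess$;
\item[(ii)] $\E_\theta[g(\theta;\tau)]=\nabla J(\theta)$ and $\E_\theta[\Hess(\theta;\tau)]=\nabla^2J(\theta)$;
\item[(iii)] $\nabla^2J$ is $L$-Lipschitz.
\end{enumerate}
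\end{proposition}
\begin{proof}
See Section~\ref{pf:prop}.
\end{proof}

\section{Cubic-regularized policy Newton algorithm}\label{sec:algorithm}

Each iteration of CR-PN averages the estimates above and minimizes a cubic model built from the averages.

\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
\textbf{Algorithm 1: CR-PN \cite{MMPB}.}\\
\textbf{Input:} $\theta_0\in\mathbb R^d$, weights $\alpha_k>0$, and positive integers $m_k$, $b_k$, $N$.\\
\textbf{For} $k=1,\dots,N$:
\begin{enumerate}
\item Let $\bar g_k$ be the average of $g(\theta_{k-1};\tau)$ over $m_k$ trajectories.
\item Let $\bar\Hess_k$ be the average of $\Hess(\theta_{k-1};\tau)$ over $b_k$ trajectories.
\item Set $\theta_k=\theta_{k-1}+u_k$, where $u_k$ minimizes
\[
q_k(u)=\ip{\bar g_k}{u}+\tfrac12\ip{\bar\Hess_k u}{u}+\tfrac{\alpha_k}{6}\norm u^3 .
\]
\end{enumerate}
\end{minipage}}
\end{center}

Given the past, each batch consists of independent trajectories of the policy $\theta_{k-1}$. The two batches may overlap, so an iteration needs $\max\{m_k,b_k\}$ simulations. The model depends on $\bar\Hess_k$ only through its symmetric part $B_k=(\bar\Hess_k+\bar\Hess_k^\top)/2$. We denote the step length and the two sampling errors by
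\[
r_k=\norm{u_k},\qquad \xi_k=\norm{\bar g_k-\nabla J(\theta_{k-1})},\qquad \zeta_k=\norm{B_k-\nabla^2J(\theta_{k-1})}.
\]

\begin{lemma}\label{lem:errors}
Under Assumptions \ref{a1}--\ref{a3}, we have $\E[\xi_k^2]\le G_g^2/m_k$ and $\E[\zeta_k^4]\le 48\,d\,G_\Hess^4/b_k^2$.
\end{lemma}
\begin{proof}
See Section~\ref{pf:errors}.
\end{proof}

\section{Main results}\label{sec:main}

\begin{definition}[$\epsilon$-second-order stationary point]
A point $\theta$ is an $\epsilon$-SOSP if $\norm{\nabla J(\theta)}\le\epsilon$ and $\lambda_{\min}(\nabla^2J(\theta))\ge-\sqrt{L\epsilon}$. A random point is an $\epsilon$-SOSP in expectation if these inequalities hold for the means of their left-hand sides.
\end{definition}

The main theorem shows that a random iterate has this property, up to a numerical factor in $\epsilon$.

\begin{theorem}[Bound in expectation]\label{thm:main}
Suppose that Assumptions \ref{a1}--\ref{a3} hold, and let $\epsilon>0$. Run Algorithm 1 with
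\begin{equation}\label{params}
\alpha_k=3L,\qquad N\ge\frac{12\sqrt L\,(J(\theta_0)-J^*)}{\epsilon^{3/2}},\qquad
m_k\ge\frac{25G_g^2}{4\epsilon^2},\qquad b_k\ge\frac{111\sqrt d\,G_\Hess^2}{L\epsilon}.
\end{equation}
If $R$ is uniform on $\{1,\dots,N\}$ and independent of the run, then
\begin{equation}\label{main}
\E\norm{\nabla J(\theta_R)}\le5\epsilon
\qquad\text{and}\qquad
\E\,\lambda_{\min}(\nabla^2J(\theta_R))\ge-6\sqrt{L\epsilon}.
\end{equation}
In particular,
\begin{equation}\label{original}
\max\Big\{\sqrt{\E\norm{\nabla J(\theta_R)}},\ \frac{-5}{7\sqrt L}\,\E\,\lambda_{\min}(\nabla^2J(\theta_R))\Big\}\le5\sqrt\epsilon .
\end{equation}
\end{theorem}
\begin{proof}
See Section~\ref{pf:main}.
\end{proof}

\begin{remark}[Comparison with the original statement]\label{rem:compare}
The theorem of \cite{MMPB} asserts \eqref{original} for the same $\alpha_k$, $N$ and $m_k$, with $b_k$ equal to
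\begin{equation}\label{printed}
b^\circ=\frac{36\sqrt[3]{30(1+2\log 2d)}\;d^{2/3}G_\Hess^2}{\epsilon}.
\end{equation}
Since $36\sqrt[3]{30}>111$, Theorem~\ref{thm:main} contains that statement whenever $L\ge1$, which can always be arranged by enlarging $L_2$. For every $L>0$, it contains the statement with $b_k=b^\circ/L$. This is the version that is invariant under a change in the unit of cost, and the follow-up paper \cite{PMP} does have $L$ in the denominator. Appendix~\ref{app} shows that the statement with $b_k=b^\circ$ is false for small $L$.
\end{remark}

\begin{remark}[Sample complexity]
With the smallest parameters allowed by \eqref{params}, the gradient estimates use $O(\epsilon^{-7/2})$ trajectories in total, and the Hessian estimates use $O(\sqrt d\,\epsilon^{-5/2})$. Matrix concentration is known to reduce the dimension factor to $\log d$. Remark~\ref{rem:log} shows that our counting argument does so as well.
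\end{remark}

The same proof gives a high-probability bound once Lemma~\ref{lem:errors} is replaced by a standard tail estimate. Here the random index must be averaged out or replaced by an observable one. Appendix~\ref{app} shows that the pointwise claim for a uniformly drawn iterate in \cite{MMPB} cannot hold at arbitrary confidence.

\begin{theorem}[High-probability bound]\label{thm:hp}
Let $\delta\in(0,1)$, and replace the batch sizes in Theorem~\ref{thm:main} by
\[
m_k\ge\frac{200\,G_g^2}{3\epsilon^2}\log\frac{2d}{\delta},\qquad
b_k\ge\frac{512\,G_\Hess^2}{3L\epsilon}\log\frac{2d}{\delta}.
\]
With probability at least $1-2N\delta$ over the run, \eqref{main} holds with the expectation taken over $R$ alone. On the same event, any index $k$ minimizing $r_k$ satisfies $\norm{\nabla J(\theta_k)}\le5\epsilon$ and $\lambda_{\min}(\nabla^2J(\theta_k))\ge-6\sqrt{L\epsilon}$.
\end{theorem}
\begin{proof}
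See Section~\ref{pf:hp}.
\end{proof}

\section{Convergence proofs}\label{sec:proofs}

\subsection{Proof of Proposition \ref{prop}}\label{pf:prop}

The assumptions give $\sum_h|c_h|\le KH$, $\norm{\nabla\ell_h}\le HG$ and $\norm{\nabla^2\ell_h}\le HL_1$. Part (i) follows by the triangle inequality.

We may differentiate twice under the integral sign, by these bounds and because $e^{\ell_h(\theta')}\le e^{HG}e^{\ell_h(\theta)}$ for $\norm{\theta'-\theta}\le1$. From $J=\sum_h\int c_he^{\ell_h}d\mu_h$ we get
\[
\nabla J=\sum_h\E_\theta[c_h\nabla\ell_h]=\int\nabla\Phi\,e^{\ell}d\mu,
\qquad\text{and then}\qquad
\nabla^2J=\int(\nabla\Phi\,\nabla\ell^\top+\nabla^2\Phi)\,e^\ell d\mu .
\]
This is (ii).

For (iii), differentiate $J=\int\mathcal G e^\ell d\mu$ instead, to get $\nabla^2J=\int\mathcal G M\,d\mu$ with $M=e^\ell(\nabla\ell\,\nabla\ell^\top+\nabla^2\ell)$. Along a line $\theta+tv$ with $\norm v=1$, the matrix $\nabla^2\ell$ is $HL_2$-Lipschitz. So $M$ is locally Lipschitz in $t$, and for almost every $t$ the product rule gives
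\[
\norm{dM/dt}\le e^\ell\big[HG(H^2G^2+HL_1)+2H^2GL_1+HL_2\big]=e^\ell\,\frac{L}{KH}.
\]
As $|\mathcal G|\le KH$ and $\int e^\ell d\mu=1$, Tonelli's theorem yields, for $T\ge0$,
\[
\norm{\nabla^2J(\theta+Tv)-\nabla^2J(\theta)}\le L\int_0^T\!\!\int e^{\ell(\theta+tv)}\,d\mu\,dt=LT. \tag*{\qedsymbol}
\]

\subsection{Proof of Lemma \ref{lem:errors}}\label{pf:errors}

Condition on the past. The first bound holds because variances of independent vectors add and $\norm g\le G_g$.

For the second, let $b=b_k$ and write $B_k-\nabla^2J(\theta_{k-1})=\frac1b\sum_{i=1}^bX_i$. By Proposition~\ref{prop}, the symmetrized single-trajectory errors $X_i$ are independent and centered, with $\norm{X_i}\le2G_\Hess$. Their sum is symmetric, so
\[
b^4\,\E[\zeta_k^4]\le\E\tr\Big(\sum_iX_i\Big)^4=\sum_{i_1,i_2,i_3,i_4}\E\tr(X_{i_1}X_{i_2}X_{i_3}X_{i_4}).
\]
If some index occurs exactly once, the trace is linear in that matrix and has mean zero. Every other term has the pattern $iijj$, $ijij$ or $ijji$, possibly with $i=j$. There are at most $3b^2$ such terms, each at most $d(2G_\Hess)^4$. \qed

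\subsection{Proof of Theorem \ref{thm:main}}\label{pf:main}

We first transfer three elementary properties of the model's minimizer to $J$.

\begin{lemma}\label{lem:step}
If $\alpha_k=3L$, then on every run
\begin{align}
\tfrac L3r_k^3&\le J(\theta_{k-1})-J(\theta_k)+\xi_kr_k+\tfrac12\zeta_kr_k^2,\label{s0}\\
\norm{\nabla J(\theta_k)}&\le\xi_k+\zeta_kr_k+2Lr_k^2,\label{s1}\\
-\lambda_{\min}(\nabla^2J(\theta_k))&\le\zeta_k+4Lr_k.\label{s2}
\end{align}
\end{lemma}
\begin{proof}
We drop the subscript $k$ except on $\theta$. The function $\norm u^3$ is $C^2$, with gradient $3\norm uu$ and Hessian $3\norm uI+3uu^\top/\norm u\preceq6\norm uI$ (zero at $u=0$). At the minimizer, the conditions $q(u)\le q(0)$, $\nabla q(u)=0$ and $\nabla^2q(u)\succeq0$ therefore give
\begin{equation}\label{local}
\ip{\bar g}{u}+\tfrac12\ip{Bu}{u}\le-\tfrac L2r^3,\qquad
\norm{\bar g+Bu}=\tfrac{3L}2r^2,\qquad
B\succeq-3LrI .
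\end{equation}
Expand $J$, $\nabla J$ and $\nabla^2J$ about $\theta_{k-1}$ by Taylor's formula, using Proposition~\ref{prop}(iii), and replace the derivatives at $\theta_{k-1}$ by their estimates:
\begin{align*}
J(\theta_k)-J(\theta_{k-1})&\le\ip{\bar g}{u}+\tfrac12\ip{Bu}{u}+\xi r+\tfrac12\zeta r^2+\tfrac L6r^3,\\
\norm{\nabla J(\theta_k)}&\le\norm{\bar g+Bu}+\xi+\zeta r+\tfrac L2r^2,\\
\nabla^2J(\theta_k)&\succeq B-(\zeta+Lr)I .
\end{align*}
Substituting \eqref{local} proves the three claims.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Write $|Y|_p=(\E|Y|^p)^{1/p}$. Lemma~\ref{lem:errors} and \eqref{params}, together with $48/111^2<4^{-4}$, give the first two bounds below. The third holds because the average over $R$ telescopes.
\begin{equation}\label{inputs}
|\xi_R|_2\le\frac{2\epsilon}5,\qquad
|\zeta_R|_4\le\frac{\sqrt{L\epsilon}}4,\qquad
\E[J(\theta_{R-1})-J(\theta_R)]\le\frac{J(\theta_0)-J^*}{N}\le\frac{\epsilon^{3/2}}{12\sqrt L}.
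\end{equation}
Define $x$ by $|r_R|_3=x\sqrt{\epsilon/L}$. It is finite: $J$, $\xi_k$ and $\zeta_k$ are bounded, and hence so is $r_k$, by \eqref{s0}. H\"older's inequality gives $\E[\xi_Rr_R]\le|\xi_R|_2|r_R|_3$ and $\E[\zeta_Rr_R^2]\le|\zeta_R|_4|r_R|_3^2$. Taking the expectation of \eqref{s0} at $k=R$ and dividing by $\epsilon^{3/2}/\sqrt L$, we obtain
\[
\frac{x^3}3\le\frac1{12}+\frac{2x}5+\frac{x^2}8 .
\]
This inequality fails at $x=7/5$, where the left side exceeds $0.91$ and the right side is below $0.89$. Dividing by $x^3$ shows that it also fails for every larger $x$. Thus $x\le7/5$. Now take expectations in \eqref{s1} and \eqref{s2} at $k=R$, and use H\"older's inequality again:
\begin{align*}
\E\norm{\nabla J(\theta_R)}&\le\Big(\frac25+\frac x4+2x^2\Big)\epsilon\le4.67\,\epsilon,\\
-\E\,\lambda_{\min}(\nabla^2J(\theta_R))&\le\Big(\frac14+4x\Big)\sqrt{L\epsilon}\le5.85\sqrt{L\epsilon}.\qedhere
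\end{align*}
\end{proof}

\begin{remark}[Logarithmic dimension factor]\label{rem:log}
Use the power $2p$ in place of $4$ in Section~\ref{pf:errors}. A surviving term has at most $p$ distinct indices, so for $b\ge p$ there are at most $\binom bpp^{2p}\le(ebp)^p$ of them. Hence $|\zeta_k|_{2p}\le2G_\Hess\,d^{1/(2p)}\sqrt{ep/b}$, a bound that is trivial for $b<p$. With $p=\max\{2,\lceil\log d\rceil\}$, it follows that \eqref{inputs}, and so Theorem~\ref{thm:main}, also holds for $b_k\ge64e^2p\,G_\Hess^2/(L\epsilon)$.
\end{remark}

\subsection{Proof of Theorem \ref{thm:hp}}\label{pf:hp}

For this theorem only, we use the matrix Bernstein inequality \cite[Theorem 1.6]{T12}. If $\bar X$ is the average of $n$ independent centered $d_1\times d_2$ matrices of norm at most $D$, it gives
\[
\mathbb P(\norm{\bar X}>t)\le(d_1+d_2)\exp\Big(-\frac{nt^2/2}{D^2+Dt/3}\Big).
\]
The probability vanishes for $t>D$, so it is at most $(d_1+d_2)\exp(-3nt^2/(8D^2))$ for all $t>0$. Apply this conditionally on the past, with $D=2G_g$ and with $D=2G_\Hess$. By a union bound, with probability at least $1-2N\delta$ we have $\xi_k\le2\epsilon/5$ and $\zeta_k\le\sqrt{L\epsilon}/4$ for every $k$.

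Fix such a run. Then \eqref{inputs} holds with $\E$ denoting the average over $R$, and the proof of Theorem~\ref{thm:main} applies unchanged. It also gives $\min_kr_k\le|r_R|_3\le\frac75\sqrt{\epsilon/L}$. Substituting this in \eqref{s1} and \eqref{s2} proves the last claim. \qed

\section{Conclusions}\label{sec:conclusions}

The convergence of CR-PN in expectation follows from Taylor's formula, a count of index patterns in a trace, and H\"older's inequality. These tools suffice for the original regularization weight, iteration count and gradient batch size, and they improve the constants and the dependence on the dimension. The MDP enters only through Proposition~\ref{prop} and the boundedness of $J$. The proof therefore applies to any bounded objective with a Lipschitz Hessian and bounded unbiased estimates of its first two derivatives.

\begin{thebibliography}{99}

\bibitem{BG} K. Balasubramanian and S. Ghadimi. Zeroth-order nonconvex stochastic optimization: Handling constraints, high-dimensionality and saddle-points. arXiv:1809.06474, 2018.

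\bibitem{CGT} C. Cartis, N. I. M. Gould and Ph. L. Toint. Improved second-order evaluation complexity for unconstrained nonlinear optimization using high-order regularized models. arXiv:1708.04044, 2017.

\bibitem{CDJ} E. M. Chayti, N. Doikov and M. Jaggi. Unified convergence theory of stochastic and variance-reduced cubic Newton methods. \emph{Transactions on Machine Learning Research}, 2024. arXiv:2302.11962.

\bibitem{MMPB} M. P. Maniyar, A. Mondal, Prashanth L. A. and S. Bhatnagar. A cubic-regularized policy Newton algorithm for reinforcement learning. arXiv:2304.10951, April 2023. Conference version in \emph{AISTATS}, PMLR 238:4708--4716, 2024.

\bibitem{NP} Yu. Nesterov and B. T. Polyak. Cubic regularization of Newton method and its global performance. \emph{Mathematical Programming}, 108(1):177--205, 2006.

\bibitem{PMP} S. Pachal, M. P. Maniyar and Prashanth L. A. Policy Newton methods for distortion riskmetrics. arXiv:2508.07249, 2025.

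\bibitem{Shen} Z. Shen, A. Ribeiro, H. Hassani, H. Qian and C. Mi. Hessian aided policy gradient. In \emph{ICML}, 2019.

\bibitem{SZY} C. Sun, Z. Zhang and S. Yang. A variance-reduced cubic-regularized Newton for policy optimization. arXiv:2507.10120, 2025.

\bibitem{TSJRJ} N. Tripuraneni, M. Stern, C. Jin, J. Regier and M. I. Jordan. Stochastic cubic regularization for fast nonconvex optimization. In \emph{NeurIPS}, 2018. arXiv:1711.02838.

\bibitem{T12} J. A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Foundations of Computational Mathematics}, 12:389--434, 2012.

\bibitem{T16} J. A. Tropp. The expected norm of a sum of independent random matrices: An elementary approach. In \emph{High Dimensional Probability VII}, 2016.

\bibitem{W} R. J. Williams. Simple statistical gradient-following algorithms for connectionist reinforcement learning. \emph{Machine Learning}, 8:229--256, 1992.

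\bibitem{ZXZ} J. Zhang, L. Xiao and S. Zhang. Adaptive stochastic variance reduction for subsampled Newton method with cubic regularization. arXiv:1811.11637, 2018.

\end{thebibliography}

\appendix
\section{Why the printed statements need adjusting}\label{app}

This appendix justifies the two corrections mentioned in Section~\ref{sec:main}. It is not used in any proof above.

Take $H=d=\gamma=1$, a single state, actions $a=\pm1$, and
\[
\pi(a;\theta)=\frac{2+a\sin\theta}{4},\qquad c(1)=K,\qquad c(-1)=K/2,\qquad \theta_0=0 .
\]
With $y=a\sin\theta$, the first three derivatives of $\log\pi$ are
\[
\frac{a\cos\theta}{2+y},\qquad -\frac{1+2y}{(2+y)^2},\qquad -\frac{2(1-y)\,a\cos\theta}{(2+y)^3}.
\]
So the assumptions hold with $G=L_1=1$ and $L_2=4$, which gives $G_g=K$, $G_\Hess=2K$ and $L=8K$. Moreover,
\[
J(\theta)=\frac{3K}4+\frac K8\sin\theta,\qquad \Hess(\theta;a)=-c(a)\,\frac{y}{2+y}.
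\]
With $\alpha_k=3L$, the condition $q_k(u_k)\le0$ gives $4r_k^3\le r_k+r_k^2$. Hence $r_k<1$, whatever the batch sizes.

\paragraph{The factor $1/L$.}
Choose $\epsilon=144\sqrt[3]{30(1+2\log2)}\,K^2$, so that the batch size \eqref{printed} equals $1$. Take $b_k=1$, take $N$ and $m_k$ as in \eqref{params}, and let $K\to0$. Then $\epsilon/K\to0$ and $N\to\infty$. Suppose that \eqref{original} held along this sequence. Then
\[
\E|\cos\theta_R|\le200\,\epsilon/K\to0,\qquad \E|\cos\theta_{R-1}|\le\E|\cos\theta_R|+1/N\to0 .
\]
Since $r_R<1$, we have $r_R\le2\sin r_R\le2|\cos\theta_R|+2|\cos\theta_{R-1}|$, and so $\E[r_R]\to0$.

On the other hand, given $\theta_{R-1}$, the single action used for the Hessian has $y\ge0$ with probability at least $1/2$. In that case $B_R\le-K|\sin\theta_{R-1}|/6$, while \eqref{local} gives $B_R\ge-24Kr_R$. Therefore $\E[r_R]\ge\E|\sin\theta_{R-1}|/288\to1/288$, a contradiction.

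\paragraph{The output index.}
In the same example $|\theta_1|=r_1<1$, so $|J'(\theta_1)|>K/16$ on every run. If $\epsilon<K/400$, the bound $|J'(\theta_R)|\le25\epsilon$ fails whenever $R=1$. This event has probability $1/N$, which exceeds $2N\delta$ once $\delta<1/(2N^2)$. A uniformly drawn iterate therefore cannot satisfy the bound with probability $1-2N\delta$ for every $\delta$.

\end{document}
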